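# Sequential Detection with Sibson Information Stopping Cost: Necessary and Sufficient Conditions for Monotone Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensor tracks several Gaussian processes with missed detections and must decide when to stop. Krishnamurthy, Bitmead, Gevers and Miehling showed that a signed sum of Shannon informations, used as the stopping cost, gives an optimal policy that is monotone in the covariance matrices. This paper determines which costs have that property for every linear Gaussian model and horizon. Among continuous costs that increase strictly with the priority target's error covariance and depend on at least three targets, they are exactly the signed sums of explicit spectral functions, transformed by a convex function with positive log-concave derivative. The spectral functions that work in every dimension are the nonnegative mixtures of two entropy terms and Sibson informations of order at least one, including their limit at infinite order. For nondegenerate costs of logarithmic growth in which the priority target enters additively, a converse holds at each fixed horizon, finite or infinite. The results also show that the earlier theorem fails as stated for its maximum and minimum costs and in its eigenvalue form.

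## I. Introduction

Suppose that $L$ targets evolve as independent Gaussian processes, and that one of them, labelled $a$, has priority. At each time, a decision maker either pays $c>0$ for another round of measurements, which may miss some targets, or stops. On stopping it pays a cost that depends on each target's posterior covariance $P^l$ and prior covariance $\bar P^l$. The optimal policy is called *monotone* if the region where it continues is preserved by increasing $P^a$ or $\bar P^l$ ($l\ne a$), and by decreasing $\bar P^a$ or $P^l$ ($l\neq a$), in the positive definite order. Which stopping costs guarantee this structure?

The closest earlier result is Theorem 1 of Krishnamurthy, Bitmead, Gevers and Miehling [1]. It asserts monotonicity for the cost
$$
\mathbf F(\mathcal I^l:l\ne a)-\mathcal I^a,\qquad \mathcal I^l=\alpha^l\log|\bar P^l|-\beta^l\log|P^l|, \tag{1}
$$
where $\mathbf F$ is increasing, $\alpha^l,\beta^l\ge0$ and $|\cdot|$ is the determinant. Their argument establishes this when $\mathbf F$ is a sum. We extend that result to an infinite dimensional family of costs and prove, under the nondegeneracy assumptions of Section III, that the family is complete.

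*Why go beyond Shannon information?* Rényi-type criteria are also used in sensor management [2], and it is useful to know which of them retain a monotone policy. Threshold structure is known in related problems: for scalar Kalman filters with a range of uncertainty costs [3], for transmission scheduling with packet drops [4], and for stopping over hidden Markov channels [5]. These works give sufficient conditions for different decision problems. We know of no earlier converse to the theorem of [1], nor of an extension to Sibson's information [6], [7].

**Organization and Main Results:**

(i) Section II describes the targets and their covariance updates.

(ii) Section III states the main result, Theorem 1, which gives the family of costs and two converses. It rests on Theorem 2, which identifies all continuous functions of $(P,\bar P)$ whose increments under every Kalman update are monotone. Theorem 2 of [1] supplies two such functions, $\log|\bar P|$ and $-\log|P|$.

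(iii) Section IV treats specific costs. A signed sum of Sibson informations is monotone for all models exactly when the order is at least one. For state dimension at least two, $\beta^l>0$ and continuous $\mathbf F$ of linear growth, (1) is monotone for all models exactly when $\mathbf F$ is affine. We also give a corrected statement for $\mathbf F=\max$ and $\mathbf F=\min$.

(iv) Section V gives counterexamples that can be checked by hand.

(v) The appendix contains the proofs. Working with increments of the stopping cost is an idea of [1]. The converses use Debreu's theorem on additive representations [8] and Loewner's theory of matrix monotone functions, in the form given in [9]. The treatment of the outer transformation adapts Pratt's comparison of risk aversion [10].

*Motivation – Radar Resource Management:* In [1], the stopping time is the moment at which a radar reconsiders its target priorities. Monotonicity justifies searching over monotone policies only. The model changes with the viewing geometry, so one wants costs for which this restriction is valid for every model.

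## II. Target Dynamics and Tracker

Target $l\in\{1,\dots,L\}$, with $L\ge2$, has state $s_k^l\in\mathbb R^m$ and obeys
$$
s^l_{k+1}=F^ls^l_k+w^l_k,\qquad z^l_k=H^ls^l_k+v^l_k .
$$
The measurement $z_k^l$ is received with probability $p^l\in[0,1]$. The noises are white and Gaussian with covariances $Q^l\succeq0$ and $R^l\succ0$. Noises and detections are mutually independent. The matrix $F^l$ is invertible but need not be stable. Put $S^l=(H^l)^\top(R^l)^{-1}H^l$, which can be any positive semidefinite matrix.

The covariance state of one target is a point $x=(P,\bar P)$ of the convex set
$$
\mathcal D=\{(P,\bar P):0\prec P\prec\bar P\}.
$$
Here $P$ is the error covariance given past measurements, and $\bar P$ is the covariance without measurements. A *step* $T=(F,Q,S)$ acts by
$$
Tx=\big(F(P^{-1}+S)^{-1}F^\top+Q,\ \ F\bar PF^\top+Q\big). \tag{2}
$$
A detection applies $(F^l,Q^l,S^l)$ and a miss applies $(F^l,Q^l,0)$. Three families of steps form semigroups in $t\ge0$:
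$$
T_t=(I,0,tS),\qquad T_t=(e^{tZ},0,0),\qquad T_t=(I,tQ,0). \tag{3}
$$
Here $Z$ is any real matrix. We call these the measurement, motion and noise *flows*.

## III. Sequential Detection Problem

*Notation:* Write $x\sqsubseteq x'$ if $P\preceq P'$ and $\bar P\succeq\bar P'$. For joint states $X=(x^1,\dots,x^L)$, write $X\le X'$ if $x^a\sqsubseteq x'^a$ and $x'^l\sqsubseteq x^l$ for all $l\ne a$. "Increasing" and "decreasing" are meant weakly.

A function $h$ on $(1,\infty)$ is *$m$-decreasing* if $I\prec A\preceq B$ implies $h(A)\succeq h(B)$ for real symmetric $m\times m$ matrices. The eigenvalues of $P^{-1}\bar P$ are denoted $\lambda_1,\dots,\lambda_m>1$.

### A. Formulation of Stopping Cost

**Definition 1.** A function $W:\mathcal D\to\mathbb R$ is *admissible* if
$$
W(P,\bar P)=\gamma\log|\bar P|+\sum_{i=1}^m f(\lambda_i), \tag{4}
$$
where $\gamma\in\mathbb R$, $f\in C^1(1,\infty)$, and the following four functions of $\lambda$ are $m$-decreasing:
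$$
h_1=f',\qquad h_2=\lambda f',\qquad h_3=(1-\lambda)f'+\gamma/\lambda,\qquad h_4=\lambda(1-\lambda)f'. \tag{5}
$$

The main example is Sibson's information of order $r>0$ between a target's state and its past measurements. For a scalar Gaussian channel it equals $\frac12\log(1+r\,\mathrm{SNR})$, and it is additive over independent channels [7, Example 3.3 and Theorem 4.1]. Diagonalizing $P$ and $\bar P$ simultaneously gives
$$
\mathcal I_r(P,\bar P)=\tfrac12\sum_i\log\big(1+r(\lambda_i-1)\big). \tag{6}
$$
Shannon's information is the case $r=1$.

### B. Formulation of Decision Problem

Let $\bar C:\mathcal D^L\to\mathbb R$ be the stopping cost and $N\in\{1,2,\dots,\infty\}$ the horizon. A *model* is a choice of $c>0$ and of $(F^l,Q^l,S^l,p^l)$ for every $l$.

Set $\mu_N^*(X)=2$ (continue) if some bounded stopping time $\tau$ of the detection process, with $1\le\tau\le N$, satisfies
$$
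\mathbb E\{\bar C(X_0)-\bar C(X_\tau)\mid X_0=X\}>c\,\mathbb E\,\tau . \tag{7}
$$
Otherwise stopping at once is optimal, and we set $\mu_N^*(X)=1$. The problem of [1] has $N=\infty$. The policy is *monotone* if $X\le X'$ implies $\mu^*_N(X)\le\mu_N^*(X')$.

### C. Main Result: Costs with Monotone Optimal Policies

Each converse uses one of the following assumptions.

**(A1)** $\bar C$ is continuous and depends on the states of at least three targets. It increases strictly when $P^a$ is replaced by $P'\succ P^a$.

**(A2)** $\bar C(X)=G(x^l:l\neq a)-W(x^a)$. Both $G$ and $W$ are continuous, and neither is a function of the prior covariances alone. For some $K$,
$$
|\bar C(X)|\le K\Big(1+\sum_l\big(\|\log P^l\|+\|\log(\bar P^l-P^l)\|\big)\Big).
$$

> **Theorem 1.** Consider costs of the form
> $$
> \bar C(X)=\psi\Big(\sum_{l\ne a}W^l(x^l)-W^a(x^a)\Big), \tag{8}
> $$
> where each $W^l$ is admissible, $\psi\in C^1(\mathbb R)$, and $\psi'$ is positive, increasing and log-concave.
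>
> 1. If $\bar C$ has the form (8), then $\mu_N^*$ is monotone for every model and every $N$.
> 2. Under (A1), if $\mu_1^*$ is monotone for every model, then $\bar C$ has the form (8).
> 3. Under (A2), fix any $N\le\infty$. If $\mu_N^*$ is monotone for every model, then $\bar C$ has the form (8) with $\psi(u)=u$.

The proof is in Appendix B. It uses the following result on the Riccati and Lyapunov updates, which is proved in Appendix C.

> **Theorem 2.** (i) For continuous $W:\mathcal D\to\mathbb R$, the following are equivalent:
>
> (a) $W(Tx)-W(x)$ is increasing in $x$ for every step $T$;
>
> (b) the same holds for the steps (3);
>
> (c) $W$ is admissible.
>
> Such a $W$ is decreasing in $x$, and is either constant or unbounded above.
>
> (ii) A pair $(\gamma,f)$ satisfies Definition 1 for every $m$ if and only if (4) takes the form
> $$
> W=\mathrm{const}+\alpha\log|\bar P|-\beta\log|P|+\int_{(0,1]}\log|P^{-1}\bar P-tI|\,d\rho(t), \tag{9}
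> $$
> with $\alpha,\beta\ge0$ and $\rho$ a finite positive measure.

*Discussion:* Up to a constant, the integrand in (9) is $2\mathcal I_r$ with $r=1/(1-t)$. The endpoint $t=1$ is the renormalized limit $r\to\infty$. The sum cost of [1] is the case $\rho=0$, $\psi(u)=u$. Taking $\psi=\exp$ gives monotone policies for the generalized variance $|P^a|$ and for the ratios $|P^a|/\prod_{l\ne a}|P^l|^{\beta^l}$.

Claim 2 assumes no smoothness, additivity or invariance under changes of coordinates. Monotonicity of the policy forces these properties in the form (8).

Claim 1 uses only the following consequence of Theorem 2(i), valid for admissible $W$ and every step $T$:
$$
0\le W(Tx)-W(Tx')\le W(x)-W(x')\qquad\text{whenever }x\sqsubseteq x'. \tag{10}
$$
Suppose $W$ has the form (9) with $\rho$ supported away from $1$. By continuity, (10) extends to $0\prec P\preceq\bar P$ and to singular $F$ with $FF^\top+Q\succ0$. If $\rho=0$, the two determinants can be treated separately, so no relation between $P$ and $\bar P$ is needed. Claim 1 therefore covers these cases too.

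## IV. Application: Information Stopping Costs

In both corollaries, $N\le\infty$ is fixed.

### A. Rényi-Type Costs

Let $D_r$ be the expected Rényi divergence of order $r>0$ of a target's posterior from its prior, a criterion of the type used in [2]. Note that $D_1=\mathcal I_1$.

**Corollary 1.** Let $\bar C=\sum_{l\ne a}W(x^l)-W(x^a)$.

1. For $W=\mathcal I_r$, the policy is monotone for every model if and only if $r\ge1$.
2. For $W=D_r$ and $m\ge2$, it is monotone for every model if and only if $r=1$.

*Proof.* Sufficiency follows from (9) and Claim 1. Both costs satisfy (A2), so monotonicity forces $W$ to be admissible. The pair $(\gamma,f)$ in (4) is determined by the values of $W$ on multiples of the identity.

For $\mathcal I_r$ we have $2h_2=\lambda/(\lambda-1+1/r)$, which is strictly increasing if $r<1$.

For $D_r$ with $r\neq1$, put $\omega=1+r(\lambda-1)$. The posterior mean has covariance $\bar P-P$, so the Gaussian formula for Rényi divergence gives (4) with $\gamma=0$ and
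$$
2f=1-\frac1\omega-\frac{\log\omega-r\log\lambda}{r-1},\qquad 2h_2=1+\frac{r-1}{\omega^2}.
$$
If $r<1$, then $h_2$ is strictly increasing. If $r>1$, it is not $2$-decreasing, because squaring does not preserve the order of positive definite $2\times2$ matrices. ∎

### B. Nonlinear Combinations of Shannon Informations

**Corollary 2.** In (1), let $m\ge2$ and all $\beta^l>0$. Let $\mathbf F$ be continuous, increasing and of at most linear growth. The policy is monotone for every model if and only if $\mathbf F$ is affine on the set of attainable values of $(\mathcal I^l)_{l\ne a}$.

*Proof.* Sufficiency follows from Claim 1. For necessity, assume $\mathbf F$ is nonconstant on the attainable set, which is a product of intervals. Shrinking $P^l$ raises $\mathcal I^l$ by any amount, so (A2) holds. By Claim 3, $\mathbf F=\sum_l\mathbf F_l$ with each $\mathbf F_l(\mathcal I^l)$ admissible.

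Now $\mathcal I^l=(\alpha^l-\beta^l)\log|\bar P^l|+\beta^l\sum_i\log\lambda_i$, whereas (4) has zero mixed differences in $\lambda_1,\lambda_2$ at fixed $\bar P$. Hence $\mathbf F_l(v+2h)-2\mathbf F_l(v+h)+\mathbf F_l(v)=0$ for all attainable $v$ and all $h>0$. By continuity, $\mathbf F_l$ is affine. ∎

For $L\ge3$ this excludes the maximum and minimum costs, Cases 1 and 2 of [1]. The proof of Lemma 4 there uses the same extremal target before and after the update, although that target can change. The following statement replaces it.

**Proposition 1.** Let $\bar C=\mathbf F(W^l:l\ne a)-W^a$, with $\mathbf F\in\{\max,\min\}$ and all $W^l$ admissible. For every model and horizon, $\mu_N^*$ is increasing in $x^a$. Suppose $X,X'$ differ only in a target $l\neq a$, with $x^l\sqsubseteq x'^l$.

1. If $l$ attains the extremum at both states, then $\mu_N^*(X)\ge\mu_N^*(X')$.
2. If another target attains it at both states, then $\mu_N^*(X)\le\mu_N^*(X')$.

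*Proof.* Drive both states by the same detections. Put $\Delta_k=\bar C(X_k)-\bar C(X'_k)$ and $d=W^l(x^l)-W^l(x'^l)$. By (10), $0\le\Delta_k\le d$. In the first case $\Delta_0=d$, so the left side of (7) is at least as large from $X$ as from $X'$. In the second case $\Delta_0=0$, and the comparison is reversed. The assertion about $x^a$ follows directly from (10). ∎

## V. Numerical Examples

Both examples use (1) with $a=1$, $N=\infty$ and $\alpha^l=\beta^l=p^l=1$. We take $\bar P^l=I$ and $Q^l=I-F^l(F^l)^\top\succ0$, so $\bar P^l$ stays constant. The *saving* at time $k$ is $\bar C(X_0)-\bar C(X_k)$.

### A. Example 1: Maximum and Minimum Costs

Let $m=1$ and $L=3$. Target 1 has $F=\sqrt{0.5}$, $S=3/2$ and $P=2/3$, which is a fixed point. Targets 2 and 3 are unobserved, with $F=\sqrt{0.5}$ and $F=\sqrt{0.9}$ respectively.

| $\mathbf F$ | $c$ | initial $(P^2,P^3)$ | saving at $k=1$ | decision |
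|---|---|---|---|---|
| max | $\log4$ | $(0.1,0.2)$ | $\log2.8$ | stop |
| max | $\log4$ | $(0.1,0.5)$ | $\log5.5$ | continue |
| min | $\log2.8$ | $(0.1,0.2)$ | $\log2.75$ | stop |
| min | $\log2.8$ | $(0.2,0.2)$ | $\log3$ | continue |

Since $P_k^l<1$, the saving is always below $\log10$ for the maximum and below $\log5$ for the minimum. Both bounds are less than $2c$, so two or more measurements never pay. In each case, increasing a low priority covariance changes the decision from stop to continue, contrary to [1, Theorem 1].

### B. Example 2: Eigenvalues Do Not Determine the Decision

Theorem 1 of [1] also asserts monotonicity in the ordered eigenvalues of each covariance. This fails even for the sum cost.

Let $m=L=2$, $F^l=I/\sqrt2$ and $c=\log1.2$. Target 2 rests at $P=\frac23I$ with $S=\frac32I$. Target 1 has $S=\operatorname{diag}(10,0)$.

From $P^1=\operatorname{diag}(0.9,0.6)$, the first saving is $\log(0.54/0.436)>c$, so it is optimal to continue. From $P^1=\operatorname{diag}(0.6,0.9)$, every later determinant is at least $0.5\cdot0.95$. Every saving is then at most $\log(0.54/0.475)<c$, so it is optimal to stop.

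## VI. Conclusions

Monotone optimal policies persist for mixtures of Sibson informations of order at least one, and for suitable convex transformations of their signed sums. Under (A1) or (A2), Theorem 1 lists all costs that give this structure for every model and horizon. The converses concern all models at once. Other costs may have monotone policies for a particular model.

## Appendix: Proofs of Theorem 1 and Theorem 2

### A. Preliminaries

**Lemma 1.**

(i) Every step maps $\mathcal D$ into itself and preserves $\sqsubseteq$.

(ii) For any $x,x'\in\mathcal D$, some step with $\det F>0$ maps $x$ to $x'$.

(iii) Any two points of $\mathcal D$ have a common lower bound. Hence a function on $\mathcal D$ that agrees at all comparable pairs is constant.

*Proof.* Part (i) holds because inversion reverses the positive definite order. For (iii), take $(\epsilon I,\epsilon^{-1}I)$ with $\epsilon$ small. For (ii), take
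$$
S=(\epsilon^{-1}-1)P^{-1},\quad F=(\bar P'-P')^{1/2}(\bar P-\epsilon P)^{-1/2},\quad Q=P'-\epsilon FPF^\top .
$$
For small $\epsilon>0$ we have $Q\succ0$, and substitution in (2) gives $Tx=x'$. ∎

By (i) and telescoping, monotonicity of increments passes from steps to their compositions. Every step is a measurement, followed by a congruence $(F,0,0)$, followed by noise. If $\det F>0$, polar decomposition writes $F$ as a product of two real exponentials. Such a step is therefore a composition of flows.

We use two known results.

**Theorem 3 (Debreu [8]).** Let $\Phi$ be a continuous real function on a finite product of connected separable spaces, depending on at least three factors. Suppose that, for every splitting of the factors into two groups, the sign of $\Phi(y,z)-\Phi(y',z)$ is independent of $z$. Then there are continuous functions $U_l$ of the individual factors such that $\Phi$ and $\sum_lU_l$ induce the same ordering.

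**Theorem 4 (Loewner; see [9, Theorem 3.1]).** A continuous $h\ge0$ on $(1,\infty)$ is $m$-decreasing for every $m$ if and only if
$$
h(\lambda)=b+\int_{(-\infty,1]}\frac{d\sigma(t)}{\lambda-t}
$$
for some $b\ge0$ and some positive measure $\sigma$ for which the integral converges.

By Stieltjes inversion, $\sigma$ is unique, even among signed measures for which the integral converges absolutely.

### B. Proof of Theorem 1

**Claim 1.** Write $\bar C=\psi(U)$ as in (8). Let $X\le X'$, and drive both states by the same detections. Put $u=U(X)$ and $d=U(X')-U(X)$. By (10) and Lemma 1(i), $d\ge0$ and $U(X'_k)\le U(X_k)+d$ on every path.

Let $\kappa=\psi'(u+d)/\psi'(u)\ge1$. By log-concavity, $\psi'(v+d)/\psi'(v)$ is decreasing in $v$. Hence $\psi(v+d)-\kappa\psi(v)$ is maximized at $v=u$. Taking $v=U(X_\tau)$ gives
$$
\bar C(X')-\bar C(X'_\tau)\ \ge\ \psi(u+d)-\psi(v+d)\ \ge\ \kappa\,[\bar C(X)-\bar C(X_\tau)].
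$$
If $\tau$ satisfies (7) at $X$, the last bracket has expectation greater than $c\,\mathbb E\tau>0$. So $\tau$ satisfies (7) at $X'$.

**Claim 2.** Let $g(X)=\bar C(X)-\mathbb E\,\bar C(X_1)$. Since $\mu_1^*$ is monotone for every $c>0$,
$$
X\le X'\ \text{ and }\ g(X)>0\quad\Longrightarrow\quad g(X')\ge g(X). \tag{11}
$$

*Step 1: Signs.* Let $T$ apply a deterministic step to each target, and let $X\le X'$. Then
$$
\bar C(TX)<\bar C(X)\Rightarrow\bar C(TX')<\bar C(X'),\qquad
\bar C(TX)\le\bar C(X)\Rightarrow\bar C(TX')\le\bar C(X'). \tag{12}
$$
The first implication follows from (11). For the second, replace $S^a$ by $S^a+\epsilon I$. By (A1), this strictly lowers $\bar C(TX)$. Apply the first implication and let $\epsilon\to0$.

*Step 2: Additivity.* Split the targets into two groups and write $X=(y,z)$. By Lemma 1(ii), there are steps taking $y$ to any $y'$ and back, while leaving $z$ fixed. Apply (12) to both. It follows that the sign of $\bar C(y,z)-\bar C(y',z)$ is the same at comparable values of $z$. Lemma 1(iii), used one target at a time, shows that the sign is independent of $z$.

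Theorem 3 now gives $\bar C=\psi(U)$, with $U=\sum_lU_l(x^l)$ continuous and $\psi$ strictly increasing. Since $\psi$ maps an interval onto an interval, it is continuous. Put $W^a=-U_a$ and $W^l=U_l$ for $l\neq a$.

*Step 3: Admissibility.* Fix $l$, and choose $j\ne l$ with $U_j$ nonconstant. By Lemma 1(ii), there is $\delta>0$ such that every number in $[-\delta,\delta]$ is the increment of $U_j$ under some step from some state.

Let $x,x'$ be states of target $l$, with $x$ the smaller in the joint order. Let $T$ satisfy $|U_l(Tx)-U_l(x)|\le\delta$. Choose the state and step of target $j$ to cancel this increment, and keep the remaining targets fixed. The second implication in (12) gives
$$
U_l(Tx')-U_l(x')\le U_l(Tx)-U_l(x).
$$
Any flow on a bounded time interval can be cut into pieces whose increments along the orbit of $x$ are at most $\delta$ in absolute value. Summing over the pieces proves the same inequality for all steps (3). Thus $W^l$ satisfies (b) of Theorem 2 and is admissible.

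*Step 4: The function $\psi$.* By (A1), $W^a$ and two other summands $W^i,W^j$ are nonconstant. They are therefore unbounded above, and $U$ has range $\mathbb R$.

Fix $d>0$ and a compact interval $J$. Choose $y'\sqsubseteq y$ with $W^i(y')-W^i(y)=d$. To find such a pair, start from any $y$ and move along the segment to a common lower bound of $y$ and a point where $W^i>W^i(y)+d$.

Hold target $i$ at $y$, and hold all targets other than $a,i,j$ fixed. Choose $x^a$ with $W^a(x^a)$ so large that $U$ takes every value in $J$ as $x^j$ varies. By (A1), measurement steps raise $W^a(x^a)$ by any amount in some interval $[0,\delta']$ with $\delta'>0$.

Let $u,u_1,u_2\in J$ with $0\le u_2-u_1\le\delta'$, and let $p\in[0,1]$. Choose $x^j$ so that $U=u$. Give target $j$ a deterministic step with increment $u_2-u$. Measure target $a$ with detection probability $p$, so that a detection raises $W^a$ by $u_2-u_1$. Then $U$ moves to $u_1$ with probability $p$ and to $u_2$ otherwise.

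Replacing $y$ by $y'$ increases the joint state and adds $d$ to all three values. By (11),
$$
\psi(u+d)-p\psi(u_1+d)-(1-p)\psi(u_2+d)\ \ge\ \psi(u)-p\psi(u_1)-(1-p)\psi(u_2) \tag{13}
$$
whenever the right side is positive.

Taking $u_1=u_2<u$, with $d$ and $J$ arbitrary, shows that $\psi$ is convex. As $\psi$ is also strictly increasing on $\mathbb R$, its right derivative $\psi'_+$ is positive.

Next take $u_1,u_2$ interior to $J$, and let $u$ decrease to the point where the right side of (13) vanishes. This shows that $v\mapsto\psi(\psi^{-1}(v)+d)$ is locally concave, hence concave. So $\psi'_+(u+d)/\psi'_+(u)$ is decreasing in $u$ for every $d>0$. The monotone function $\log\psi'_+$ is thus midpoint concave, hence concave and continuous. This gives all the required properties of $\psi$.

**Claim 3.** Write $\bar C=U_1(y)+U_2(z)$, where $y$ and $z$ are the states of the groups $\{a\}$ and $\{l\ne a\}$, in either order. We use the second group to make a second measurement unprofitable.

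*Step 1: The second group.* By (A2), there are states $z,z^*$ with the same prior covariances and $\delta=U_2(z)-U_2(z^*)>0$. For each target in this group, let $(P^*,\bar P)$ be its component of $z^*$, and take
$$
p=1,\qquad F=(\bar P-P^*)^{1/2}\bar P^{-1/2},\qquad Q=P^*,\qquad S=\eta I .
$$
Starting from $z$, we get $\bar P_k=\bar P$ and $P^*\preceq P_k\preceq P^*+FF^\top/\eta$ for all $k\ge1$. For large $\eta$, therefore,
$$
b_k:=U_2(z)-U_2(z_k)\in[0.9\delta,1.1\delta]\qquad\text{for all }k\ge1 .
$$

*Step 2: The first group.* Let a flow $T_t$ act on one target of this group, and let $y\le y'$. Put $e(t)=U_1(T_ty)$ and $\tilde e(t)=U_1(T_ty')$. Both are continuous, and both are $O(1+t)$ by (A2).

We claim that, for $\epsilon=1/n$ with $n$ large,
$$
|e(t+k\epsilon)-e(t)|\le0.1\,\delta k\qquad(0\le t\le1,\ k\ge1), \tag{14}
$$
and likewise for $\tilde e$. By uniform continuity, there is $\theta\in(0,1]$ such that (14) holds whenever $k\epsilon\le\theta$. If $k\epsilon>\theta$, the left side is at most $K'(1+k\epsilon)\le K'(1+1/\theta)\epsilon k$ for a constant $K'$. This proves (14) for small $\epsilon$.

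*Step 3: Comparison.* Run the first group with the deterministic step $T_\epsilon$, starting from $T_ty$. Stopping at time $k$ improves on stopping at once by
$$
\Gamma_k=b_k+e(t)-e(t+k\epsilon)-ck .
$$
Define $\tilde\Gamma_k$ in the same way from $T_ty'$.

Suppose $e(t)-e(t+\epsilon)>\tilde e(t)-\tilde e(t+\epsilon)$. Choose $c$ with $\Gamma_1>0>\tilde\Gamma_1$. Then $c>0.8\delta$, so $\tilde\Gamma_k\le1.1\delta-0.7\delta k<0$ for $k\ge2$. For every horizon, the policy continues at the smaller state and stops at the larger one. This contradicts monotonicity.

Summing the opposite inequality over $t=0,\epsilon,\dots,1-\epsilon$ gives
$$
U_1(y)-U_1(T_1y)\le U_1(y')-U_1(T_1y').
$$
Applying this to each group shows that $W$ and $G$ have $\sqsubseteq$-increasing increments under every flow. The same then holds under every step with $\det F>0$.

*Step 4: Additivity of $G$.* Use Lemma 1(ii) to move one target from $x$ to $x'$ and back. The difference $G(x',\cdot)-G(x,\cdot)$ is then both increasing and decreasing in the remaining targets' states, so it is constant. Hence $G=\sum_{l\neq a}W^l$. By Theorem 2, $W$ and every $W^l$ are admissible. ∎

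### C. Proof of Theorem 2

**Part (i).** Clearly (a) implies (b). Assume (b).

*Step 1: Invariance.* For $\det F>0$, let $F\cdot x$ denote the congruence step, and put $\chi_F(x)=W(F\cdot x)-W(x)$. This is increasing in $x$. It is also decreasing, since $\chi_F(x)=-\chi_{F^{-1}}(F\cdot x)$. By Lemma 1(iii), it is a constant $\chi(F)$.

The map $\chi$ is a continuous homomorphism into $(\mathbb R,+)$. It vanishes on $SL_m(\mathbb R)$, which is its own commutator subgroup. Thus $\chi(F)=2\gamma\log\det F$ for some $\gamma$, and $W-\gamma\log|\bar P|$ is invariant under these congruences.

Every $x$ can be taken to $(I,\operatorname{diag}(\lambda_i))$ by such a congruence, with the eigenvalues in any order. Therefore
$$
W=\gamma\log|\bar P|+\phi(\lambda_1,\dots,\lambda_m)
$$
with $\phi$ continuous and symmetric.

*Step 2: Separation of eigenvalues.* Fix $1<\xi<\xi'$ and put
$$
d(\lambda_2,\dots,\lambda_m)=\phi(\xi',\lambda_2,\dots,\lambda_m)-\phi(\xi,\lambda_2,\dots,\lambda_m).
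$$
Let $E=\operatorname{diag}(1,0,\dots,0)$ and $q=(\xi'-\xi)/(\xi-1)$.

- At $(I,\operatorname{diag}(\xi,\lambda_2,\dots))$, the measurement $S=(\xi'/\xi-1)E$ has increment $d$.
- At $(I,\operatorname{diag}(\xi',\lambda_2,\dots))$, the noise $Q=qE$ has increment $-d+\gamma\log(1+q/\xi')$.

By (b), both increments decrease in $\lambda_2,\dots,\lambda_m$. So $d$ is constant. By symmetry, $\phi=\sum_if(\lambda_i)$ for a continuous $f$.

*Step 3: Differentiability.* Apply $S=\eta I$ at $(\lambda^{-1}I,I)$. By (b), $f(\lambda+\eta)-f(\lambda)$ decreases in $\lambda$, so $f$ is concave.

Next apply $Q=qI$ at $(vI,\bar vI)$. Put $\lambda=\bar v/v$ and $\xi=(\bar v+q)/(v+q)$. By (b), $f(\xi)-f(\lambda)$ increases in $v$. Take the left derivative in $v$ and multiply by $\bar v-v$:
$$
\lambda(\lambda-1)f'_+(\lambda)\ge\xi(\xi-1)f'_+(\xi).
$$
As $q$ varies, $\xi$ covers $(1,\lambda)$. So $\lambda(\lambda-1)f'_+$ is increasing, and the decreasing function $f'_+$ can have no jumps. Hence $f\in C^1$.

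*Step 4: The four conditions.* Let $W$ be any function (4) with $f\in C^1$. Put
$$
\Lambda=P^{-1}\bar P,\qquad A=P^{-1/2}\bar PP^{-1/2},\qquad B=\bar P^{1/2}P^{-1}\bar P^{1/2}.
$$
Then $\Lambda=P^{-1/2}AP^{1/2}=\bar P^{-1/2}B\bar P^{1/2}$.

Along a smooth path, $\frac d{dt}\operatorname{tr}f(\Lambda)=\operatorname{tr}(f'(\Lambda)\dot\Lambda)$. This is immediate for polynomials, and follows in general by $C^1$ approximation on compact intervals. The measurement flow has $\dot\Lambda=S\bar P$, and the noise flow has $\dot\Lambda=P^{-1}Q(I-\Lambda)$. The corresponding derivatives of $W$ are $\operatorname{tr}(SM_1)$ and $\operatorname{tr}(QM_2)$, where
$$
\begin{aligned}
M_1&=\bar P^{1/2}h_1(B)\bar P^{1/2}=P^{1/2}h_2(A)P^{1/2},\\
M_2&=P^{-1/2}h_3(A)P^{-1/2}=\bar P^{-1/2}\big(h_4(B)+\gamma I\big)\bar P^{-1/2}.
\end{aligned} \tag{15}
$$

These two flows have increasing increments for all $S,Q\succeq0$ if and only if $M_1(x)$ and $M_2(x)$ are increasing in $x$ as matrices. For necessity, differentiate at $t=0$. For sufficiency, integrate along the flow and use Lemma 1(i).

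It is enough to vary $P$ and $\bar P$ separately, since $x\sqsubseteq x'$ implies $(P',\bar P)\in\mathcal D$. At fixed $\bar P$, the map $P\mapsto B$ is an order-reversing bijection onto $\{B\succ I\}$. At fixed $P$, the map $\bar P\mapsto A$ is an order isomorphism onto $\{A\succ I\}$. By (15), $M_1$ and $M_2$ are increasing exactly when $h_1,\dots,h_4$ are $m$-decreasing.

This proves (b)⇒(c). It also proves (c)⇒(a), because any invertible congruence changes (4) by a constant.

*Step 5: Remaining properties.* The function $h_2$ is decreasing, while $(\lambda-1)h_2=-h_4$ is increasing. This forces $h_2\ge0$. Hence $f'\ge0$ and $f'\to0$ at infinity. Also, $h_2+h_3=f'+\gamma/\lambda$ decreases to $0$, so it is nonnegative.

The ordered eigenvalues $\lambda_i$ decrease in $P$ and increase in $\bar P$. So (4) shows that $W$ decreases in $P$. The equivalent expression
$$
W=\gamma\log|P|+\sum_i\big(f(\lambda_i)+\gamma\log\lambda_i\big)
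$$
shows that $W$ increases in $\bar P$.

If $\gamma\ne0$, scaling $x$ makes $W$ unbounded above. If $\gamma=0$ and $f$ is nonconstant, then $(\lambda-1)f'=-h_3$ is increasing and somewhere positive. Hence $f\to\infty$.

**Part (ii).** Suppose the functions (5) are $m$-decreasing for every $m$. By Step 5 and Theorem 4,
$$
f'(\lambda)=\int_{(-\infty,1]}\frac{d\sigma(t)}{\lambda-t}
$$
for a positive measure $\sigma$. By Fatou's lemma, its total mass $b$ is at most $\lim_{\lambda\to\infty}h_2<\infty$. Consequently
$$
h_2=b+\int\frac{t\,d\sigma(t)}{\lambda-t},\qquad
h_3=-b+\int\frac{(1-t)\,d\sigma(t)+\gamma\,d\delta_0(t)}{\lambda-t}, \tag{16}
$$
where $\delta_0$ is the unit mass at $0$.

Apply Theorem 4 and uniqueness to $h_2$. The measure $t\,d\sigma$ must be positive, so $\sigma$ is carried by $[0,1]$. The function $h_3+b$ decreases to $0$, so the same argument applies to it and gives $\sigma(\{0\})+\gamma\ge0$. Put $\beta=\sigma(\{0\})$, $\alpha=\beta+\gamma$ and $\rho=\sigma|_{(0,1]}$. Integrating $f'$ yields (9).

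Conversely, given (9), take $\sigma=\rho+\beta\delta_0$ and $\gamma=\alpha-\beta$. Each function $(\lambda-t)^{-1}$ with $t\le1$ is $m$-decreasing for every $m$. Hence so is $h_1$, and by (16) so are $h_2$ and $h_3$. Finally,
$$
h_4=\int(1-t-\lambda)\,d\sigma(t)+\int\frac{t(1-t)\,d\sigma(t)}{\lambda-t}
$$
is $m$-decreasing as well. ∎
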